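\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{enumerate,amssymb,amsfonts,amsmath}
\allowdisplaybreaks

\newcommand{\indic}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ATE}{\mathrm{ATE}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremA}{Theorem A}
\numberwithin{equation}{section}

\begin{document}
\title[]{Treatment effects with random coefficients in the selection equation: identification without large support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a binary treatment which is selected according to a linear index with random coefficients, so that monotonicity can fail. The instruments vary over a convex set, which can be bounded. We show that, for every closed set of admissible coefficients, the average treatment effect and the marginals of the potential outcomes are identified if and only if the set contains no always-taker and no never-taker. The propensity score need not approach 0 or 1 and can even be constant. No coefficient needs a sign and no smoothness is imposed on the unobservables. For bounded outcomes, we give an estimator of the average effect which attains the minimax rate, and we prove that this rate is always polynomial. When the support is an ellipsoid, the effect has a closed form and is root-$n$ estimable. No other bounded convex support guarantees that rate. Without convexity, identification can fail.
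\end{abstract}

\maketitle

\section{Introduction}
An instrument can reveal the effect of a treatment only for individuals whose choice it is able to change. If outcomes are unrestricted, identification of the average treatment effect (ATE) therefore requires that \emph{each individual is treated at some value of the instruments and untreated at another}. Under the monotonicity assumption of Imbens and Angrist (1994), the groups treated at different values are nested. The requirement then says that \emph{there are values of the instruments at which nearly everyone is treated, and values at which nearly no one is}. This is identification at infinity. Instruments of such strength are rare, and estimators which rely on them typically converge slowly (Khan and Tamer (2010)).

Without monotonicity, the first requirement is much weaker than the second, because different people can be attracted by different incentives. The leading nonmonotone specification is the random coefficients selection equation of Heckman and Vytlacil (2005). Gautier and Hoderlein (2011) (GH henceforth) identify treatment effects in this model, even conditionally on the coefficients, under a large support assumption which again drives the propensity score to 0 and 1. Later work replaces large support by quasi-analyticity of the distribution of the unobservables. To our knowledge, it has remained open whether the first requirement is enough. The difficulty is that people who accept treatment at many values of the instruments are overrepresented among the treated, and a cross section does not show who they are.

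We prove that it is enough. If the instruments have a convex support and the coefficients lie in a closed set, the ATE is identified exactly when that set contains neither always-takers nor never-takers (Theorem \ref{thm:main}). The same condition yields the marginals of the potential outcomes and the effects of policies outside the support. With the sign restriction of GH, it also yields their conditional effects. We then show that the shape of the support governs what can be learned. On an ellipsoid there is an explicit formula, which is optimally robust to a small share of always-takers and never-takers (Theorem \ref{thm:ell} and Corollary \ref{cor:robust}). On any bounded convex set the minimax rate is polynomial and a quadratic program attains it (Theorem \ref{thm:rate}). The parametric rate is guaranteed on ellipsoids only, and on a box the exponent can be arbitrarily small (Theorem \ref{thm:shape}). On a connected set which is not convex, the ATE need not be identified (Appendix 1).

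\section{The Theoretical Setup}
We use the following notations. The unit sphere of $\R^{k+1}$ is $\Sp^k$, $\indic$ is the indicator function, and $z_{2-L}=(z_2,\dots,z_L)$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the total variation norm of a signed measure. The norm of $L^p(S)$, for Lebesgue measure on the set $S$ introduced below, is $\|\cdot\|_p$. We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from 0 and infinity. Covariates are omitted; the identification results can be applied conditionally on them.

\subsection{Relaxing large support}
GH assume that one coefficient has a sign and that the corresponding instrument has large support. Their Theorem 3.1 also has a version for bounded instruments, based on exponential moments of the coefficients (their condition (A4')). That version needs a further restriction. A population with bounded coefficients and a group of never-takers satisfies its hypotheses, yet the treated outcome of that group is never observed.

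Gautier (2020), building on Gautier and Kitamura (2013), dispenses with the sign restriction. When the instruments have full support, he obtains the mean outcome by adding two limits taken in opposite directions at infinity. For limited support, he and Gaillac and Gautier (2021) work with quasi-analytic classes. Our argument uses the same symmetry at infinity, but it derives the required analyticity from the selection equation. The coefficients can be discrete, singular or have rough densities.

Navjeevan, Pinto and Santos (2023) show, in a general class of models, that identification is equivalent to approximate solvability of a linear equation, and relate root-$n$ estimation to exact solvability. Goff (2024) gives a row space criterion for instruments with finitely many values. Our results determine when such equations can be solved for the ATE in the random coefficients model. They are related to the interior problem of tomography (Natterer (1986)), where Boman (2021) and H\"agg (2026) discovered the special role of ellipsoids. We indicate below where their work is used.

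\subsection{The model}
We observe $(Y,D,Z)$, where $Z\in\R^L$, $L\ge2$, and
\begin{align}
&Y=Y_0+\Delta D,\qquad \Delta=Y_1-Y_0,\label{m1}\\
&D=\indic\{\Theta+\Gamma^TZ>0\}.\label{m2}
\end{align}
The vector $Z$ can consist of known transformations of the original instruments. As in the bounded support case of GH, there are no unknown functions in the index. Because scale is irrelevant, the \emph{type} $B=(\Theta,\Gamma)$ is taken in $\Sp^L$, and any nonzero vector stands for its normalization. For $b=(\theta,\gamma)$, the decision rule and the indifference hyperplane are
$$D_b(z):=\indic\{\theta+\gamma^Tz>0\},\qquad H_b:=\{z:\ \theta+\gamma^Tz=0\}.$$
The main parameter is $\ATE:=\E[\Delta]$.

\subsection{Main Identifying Assumptions}
The following is maintained, except that (A4) is dropped in Appendix 1.
\begin{ass}\label{ass:main}
\begin{enumerate}[\textup{(}{A}1\textup{)}]
\item $\E[|Y_0|+|Y_1|]<\infty$;
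\item $Z$ is independent of $(Y_d,B)$ for $d=0,1$;
\item $Z$ has a density $q$ which is positive on an open set $S$ and zero elsewhere;
\item $S$ is convex.
\end{enumerate}
\end{ass}

\begin{definition}
A type $b$ is an \emph{always-taker} if $\theta+\gamma^Tz>0$ on $S$, a \emph{never-taker} if $\theta+\gamma^Tz<0$ on $S$, and a \emph{responder} if $\theta+\gamma^Tz$ takes both signs on $S$. The corresponding sets are $\mathcal A$, $\mathcal N$ and $\cR$.
\end{definition}
These sets partition $\Sp^L$. The set $\cR$ is open and consists of the types for which $H_b$ meets $S$. Between two given values of the instruments, responders can be compliers or defiers.

For a nonempty Borel set $K\subseteq\Sp^L$, let $\cM(K)$ be the set of laws of $(Y_0,Y_1,B,Z)$ which satisfy Assumption \ref{ass:main} and $\PP(B\in K)=1$. A parameter is \emph{identified in} $\cM(K)$ if it takes the same value at any two elements which generate the same law of $(Y,D,Z)$.

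\noindent{\bf Example: Responders without extreme propensity scores.}
Let $S$ be the unit disc and
$$D=\indic\{Z_1\cos\Psi+Z_2\sin\Psi>V\}.$$
The angle $\Psi$ describes the taste for two attributes of a program. The net cost $V$ is uniform on $[-r,r]$, with $r<1$, and independent of $\Psi$. Outcomes can depend on $(\Psi,V)$ in any way. The support of $B$ is a closed subset of $\cR$. If $\Psi$ is uniform on the circle, then $\PP(D=1|Z)=1/2$. If $\Psi$ is uniform on $[-\psi,\psi]$, with $0<\psi<\pi/2$ and $\cos\psi<r$, the sign restriction of GH holds, but the propensity score is still bounded away from 0 and 1.\hfill$\square$

\section{Identification of Parameters Based on the Marginals}
\subsection{A Necessary and Sufficient Condition}
Our main result is the following.
\begin{theorem}\label{thm:main}
Let $K\subseteq\Sp^L$ be closed. The following are equivalent:
\begin{enumerate}[\textup{(}i\textup{)}]
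\item $K$ contains no always-taker and no never-taker;
\item $\ATE$ is identified in $\cM(K)$;
\item the laws of $Y_0$ and of $Y_1$ are identified in $\cM(K)$.
\end{enumerate}
When they hold, for $d=0,1$ and every Borel set $A$, the function $z\mapsto\PP(Y_d\in A,D_B(z)=d)$ is identified a.e. on all of $\R^L$. Moreover, the laws of $(Y_0,B)$ and $(Y_1,B)$ are then identified if and only if $K$ contains at most one pair $\{b,-b\}$.
\end{theorem}

The researcher does not have to know $K$. The union of two closed subsets of $\cR$ is another one, so it suffices to assume that the support of $B$ is contained in $\cR$.

The theorem gives quantile treatment effects. It also gives the distribution of outcomes under any policy which assigns the instruments with a density, including policies that leave $S$. The last statement applies when $\gamma_1>0$ on $K$. In that case, the Unobservables Conditioned Average Treatment Effect $\mathrm{UCATE}(b)=\E[\Delta|B=b]$ of GH is identified. Their bounds and identification results for the joint law of $(Y_0,Y_1)$ take the laws of $(Y_d,B)$ as inputs, so they carry over as well.

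The idea of the proof is as follows. The regression $\E[YD|Z=z]$ need not even be continuous. However, $S$ contains a closed analytic convex surface $\Sigma$, which we center at the origin, that every admissible hyperplane crosses transversally. The hyperplanes also cross all the dilations $\Sigma/t$, $0<t\le1$, transversally. The fraction of directions in which a given type is treated on $\Sigma/t$ is therefore analytic in $t$. As $t\to0$, this fraction tends to $1/2$ \emph{for every type}. Thus the average of the regression over $\Sigma/t$ is an analytic function, which is observed for $t$ near 1 and equals $\E[Y_1]/2$ at $t=0$.

\subsection{A Closed Form on Ellipsoids}\label{sec:ell}
When $S$ is an ellipsoid, an affine change of the instruments makes it the unit ball. Fix $r\in(0,1)$ and a smooth $g\ge0$, with compact support in $(r^2,1)$, such that $\int_0^1g(p^2)dp=1$. Define
$$\kappa_r(z):=\begin{cases}(-\pi)^{-k}g^{(k)}(\|z\|^2)&\text{if }L=2k+1,\\[2pt]
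(-\pi)^{-k}\int_\R g^{(k)}(\|z\|^2+s^2)ds&\text{if }L=2k,\end{cases}$$
$$\tau_r:=\int_S\kappa_r(z)\,\E\left[\left.(2D-1)\left(Y-\tfrac12\right)\right|Z=z\right]dz.$$
Radial functions of this kind are classical in tomography, where they show that interior data do not determine an image (Natterer (1986), Section VI.4). Here they serve as weights: $\kappa_r$ has integral 1 on each side of every hyperplane within distance $r$ of the origin.

\begin{theorem}\label{thm:ell}
Let $S$ be bounded.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $S$ is the unit ball and $|\Theta|\le r\|\Gamma\|$ a.s., then $\ATE=\tau_r$. If $S$ is the unit ball and $B$ is unrestricted, then
$$\lim_{r\uparrow1}\tau_r=\ATE+\E\left[(Y_0+Y_1-1)\left(\indic\{B\in\mathcal A\}-\indic\{B\in\mathcal N\}\right)\right].$$
\item $\ATE$ is identified in $\cM(\cR)$ if and only if $S$ is an ellipsoid.
\end{enumerate}
\end{theorem}

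Closedness of $K$ in Theorem \ref{thm:main} prevents types from accumulating at the boundary of $\cR$. By (ii), it can be dropped on ellipsoids and on no other bounded convex set. The necessity part uses a moment argument in the spirit of Boman (2021).

With three instruments there is an analogue of the Wald formula. Let $m(r)$ be the average of $\E[(2D-1)Y|Z=z]$ over the sphere of radius $r$. A plane at signed distance $p\in[-r,r]$ from the origin divides the area of this sphere in the proportions $(r\mp p)/(2r)$. Hence, if $|\Theta|\le r_1\|\Gamma\|$ a.s. and $r_1<r_2<1$,
$$\ATE=2\,\frac{r_2m(r_2)-r_1m(r_1)}{r_2-r_1}.$$

The hypothesis that everyone responds can be refuted. On the unit ball it implies $\int\kappa_r(z)\PP(D=1|Z=z)dz\to1$ as $r\uparrow1$. It cannot in general be verified, so the cost of a small violation matters.
\begin{corollary}\label{cor:robust}
Let $S$ be the unit ball, $Y_0,Y_1\in[0,1]$ and $\PP(B\notin\cR)\le\delta\le1/2$. Then $|\lim_{r\uparrow1}\tau_r-\ATE|\le\delta$. No functional of the law of $(Y,D,Z)$ has a smaller worst-case error under these assumptions.
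\end{corollary}

\subsection{Populations with Never-takers}
When there are never-takers, the natural target is the effect on all responders. Under the sign restriction, it is enough to exclude always-takers.
\begin{theorem}\label{thm:one}
Let $K\subseteq\{\gamma_1>0\}$ be closed in $\Sp^L$ and contain no always-taker. Then the measures $\PP(Y_d\in\cdot\,,B\in\cdot\cap\cR)$, $d=0,1$, are identified in $\cM(K)$. In particular, so are $\PP(B\in\cR)$ and, when it is positive, $\E[\Delta|B\in\cR]$.
\end{theorem}
No control group without access to the treatment is required. The proof follows the method of the support theorems of Boman and Quinto (1987). By symmetry, one can exclude never-takers instead. An example after the proof shows that the conclusion can fail when both groups are present.

\section{Estimation of the Average Treatment Effect}
We now observe $n$ independent copies $(Y_i,D_i,Z_i)$ of $(Y,D,Z)$ and add the following assumption.
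\begin{ass}\label{ass:est}
$S$ is bounded, $0<\underline q\le q\le\overline q<\infty$ on $S$, and $Y_0,Y_1\in[0,1]$.
\end{ass}
For a compact convex set $C\subset S$ with nonempty interior, let $K_C:=\{b:\ H_b\cap C\ne\emptyset\}$. This is a closed subset of $\cR$ with $K_C=-K_C$, and every closed subset of $\cR$ is contained in some $K_C$. The minimax risk is
$$R_n(C):=\inf_T\sup\ \E\left[(T-\ATE)^2\right]^{1/2},$$
where the infimum is over all estimators and the supremum is over the elements of $\cM(K_C)$ which satisfy Assumption \ref{ass:est}.

\subsection{A Rate Optimal Estimator}
For $W\in\R^n$, define the imbalance
$$I(W):=\sup_{b\in K_C}\max\left\{\Big|\sum_{i=1}^nW_iD_b(Z_i)-1\Big|,\ \Big|\sum_{i=1}^nW_i(1-D_b(Z_i))-1\Big|\right\}.$$
Let $\widehat W$ minimize $I(W)^2+\|W\|^2/4$, and set
$$\widehat\tau:=\sum_{i=1}^n\widehat W_i(2D_i-1)\left(Y_i-\tfrac12\right).$$
Hyperplanes split the sample in finitely many ways, so $\widehat W$ solves a convex quadratic program. It depends on $C$, but involves no smoothing parameter and no estimate of $q$. The construction and the use of a modulus of continuity follow Donoho (1994); see also Armstrong and Koles\'ar (2021) and Hirshberg and Wager (2021).

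For a finite signed measure $\nu$ on $\Sp^L$, write $u_\nu(z):=\int D_b(z)d\nu(b)$. The modulus is
$$\varpi(\epsilon):=\sup\left\{\nu(K_C):\ \nu\text{ is carried by }K_C,\ \|\nu\|\le1,\ \|u_\nu\|_2\le\epsilon\right\}.$$

\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass:est}, $R_n(C)\asymp\varpi(n^{-1/2})$, and $\widehat\tau$ attains this rate. There is $\alpha>0$, depending only on $C$ and $S$, such that $R_n(C)=O(n^{-\alpha})$.
\end{theorem}

Thus the extrapolation behind Theorem \ref{thm:main} costs at most a power of $n$, uniformly over all distributions of the unobservables. The proof shows that, given the instruments, the bias is at most $I(\widehat W)$. By Hoeffding's inequality, the interval
$$\widehat\tau\pm\left(I(\widehat W)+\|\widehat W\|\sqrt{\log(2/a)/2}\right)$$
then has coverage at least $1-a$ for every $n$.

\subsection{The Parametric Rate and the Shape of the Support}
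\begin{theorem}\label{thm:shape}
Let Assumption \ref{ass:est} hold.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $C\subseteq E\subset S$ for a closed ellipsoid $E$, then $R_n(C)\asymp n^{-1/2}$.
\item If $\liminf\sqrt nR_n(C)<\infty$, then, for every orthogonal projection $\Pi$ of rank 2, there is an ellipse $E$ with $\Pi C\subseteq E\subseteq\Pi\overline S$.
\item $R_n(C)\asymp n^{-1/2}$ for every $C$ if and only if $S$ is an ellipsoid.
\item If $S=(-1,1)^L$, then for every $\alpha>0$ there are $r<1$ and $c>0$ such that $R_n([-r,r]^L)\ge cn^{-\alpha}$ for all $n$.
\end{enumerate}
\end{theorem}
The geometric input in (ii) is the ellipse criterion of H\"agg (2026). For $S=(-1,1)^2$ and $C=[-r,r]^2$, his threshold gives that the rate is parametric when $r<1/\sqrt2$ and slower when $r>1/\sqrt2$. We do not determine the exact exponent in the slower regime, nor close the gap between (i) and (ii) for a given pair $(C,S)$.

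The theorem bears on the design of experiments. Randomizing several incentives independently produces a box. Randomizing them over an ellipsoid which contains that box gives the parametric rate for the same population.

\section*{Appendix 1: Supports Which Are Not Convex}
One might expect Theorem \ref{thm:main} to follow from the mere fact that every type is observed in both states. The next result shows that it does not.
\begin{theoremA}
Let $L=2$ and drop (A4). There are a bounded connected open set $S$ and a closed set $K\subseteq\cR\cap\{\gamma_1>0\}$ such that $\ATE$ is not identified in $\cM(K)$.
\end{theoremA}
In the proof, $S$ is a hexagon whose sides are made concave by an arbitrarily small amount.

\section*{Appendix 2: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
The letter $c$ denotes positive constants which can change from line to line. We often use that $D_b+D_{-b}=1$ a.e. By (A2), for $f$ bounded or affine and a.e. $z\in S$,
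\begin{equation}\label{eq:obs}
\E[f(Y)\indic\{D=d\}|Z=z]=\E[f(Y_d)\indic\{D_B(z)=d\}].
\end{equation}

\begin{lemma}\label{lem:key}
Let $K\subseteq\cR$ be closed. There are $c<\infty$ and $\beta\in(0,1)$ such that every finite signed measure $\nu$ carried by $K$ satisfies
\begin{equation}\label{eq:holder}
|\nu(K)|\le c\,\|u_\nu\|_1^{\beta}\,\|\nu\|^{1-\beta}.
\end{equation}
Moreover, if $u_\nu=0$ a.e. on $S$, then $u_\nu=0$ a.e. on $\R^L$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: an analytic surface.}
For each $b\in K$, there are two points of $S$ at which the index has strictly opposite signs, and the same points work for nearby types. By compactness of $K$ and convexity of $S$, there is a compact polytope $C\subset S$, with nonempty interior, which meets $H_b$ for all $b\in K$. After a translation of the instruments, $0$ is interior to $C$, so that $C=\{z:\ a_j^Tz\le1,\ j=1,\dots,J\}$. Choose $\lambda>1$ with $\lambda^2C\subset S$, and $m>0$ with $1+\log(J+1)/m\le\lambda$. Let
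$$\Phi(z):=\frac1{J+1}\sum_{j=1}^J\exp\left(m(a_j^Tz-1)\right),\qquad\Sigma:=\{\Phi=1\}.$$
The function $\Phi$ is convex and analytic, $\Phi<1$ on $C$, and $\{\Phi\le1\}\subseteq\lambda C$. For $z\in\Sigma$ and $x\in C$,
\begin{equation}\label{eq:trans}
\nabla\Phi(z)^T(z-x)\ge1-\Phi(x)>0.
\end{equation}
Hence $\Sigma$ is a compact analytic hypersurface, and none of its tangent hyperplanes meets $C$. By \eqref{eq:trans} with $x=0$ and the implicit function theorem, there is an analytic $\rho>0$ such that $e\mapsto\rho(e)e$ is a diffeomorphism from $\Sp^{L-1}$ onto $\Sigma$. Also, $\Sigma/t\subset S$ for $t\in\Lambda:=[1/\lambda,1]$.

\emph{Step 2: averages are analytic.}
Let $\sigma$ be the uniform probability on $\Sp^{L-1}$ and $\phi$ a polynomial. For $s=(\theta,\gamma,t)\in\R^{L+2}$, put
$$f_s(e):=t\theta+\rho(e)\gamma^Te,\qquad G(s):=\int\indic\{f_s(e)>0\}\phi(e)d\sigma(e).$$
Fix $s_0=(\theta,\gamma,t)\in K\times[0,1]$ and $x_0\in C\cap H_{(\theta,\gamma)}$. The hyperplane $\{t\theta+\gamma^Tz=0\}$ contains $tx_0\in C$, so it is nowhere tangent to $\Sigma$. Thus 0 is a regular value of $f_{s_0}$, and $N:=\{f_{s_0}=0\}$ is a compact analytic submanifold of $\Sp^{L-1}$ (a finite set if $L=2$).

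The flow of $\nabla f_{s_0}/\|\nabla f_{s_0}\|^2$ on the sphere gives analytic coordinates $(x,v)\in N\times(-2\eta,2\eta)$ near $N$ in which $f_{s_0}=v$. For $s$ close to $s_0$, $f_s$ and $f_{s_0}$ have the same sign outside the collar $\{|v|<\eta\}$. Inside it, the implicit function theorem gives $\{f_s>0\}=\{v>v(s,x)\}$ with $v(s,x)$ jointly analytic. Therefore
$$G(s)=G(s_0)-\int_N\int_0^{v(s,x)}\chi(x,v)\,dv\,dx,$$
where $\chi$, the density of $\phi\,d\sigma$ in these coordinates, is analytic. Since $N$ is compact, $G$ is analytic near $s_0$.

It follows that $G$ extends holomorphically to a complex neighborhood of the compact set $K\times[0,1]$. So there is a bounded convex open set $U\subset\mathbb C$, containing $[0,1]$, such that $G(b,t)$ is bounded and continuous on $K\times U$ and holomorphic in $t$.

\emph{Step 3: continuation.}
The function $F(t):=\int G(b,t)d\nu(b)$ is holomorphic on $U$, and $|F|\le c\|\nu\|$. By Fubini's theorem,
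\begin{equation}\label{eq:F}
F(t)=\int u_\nu\left(\rho(e)e/t\right)\phi(e)d\sigma(e),\qquad0<t\le1.
\end{equation}
Polar coordinates give $\int_\Lambda|F(t)|dt\le c\|u_\nu\|_1$.

Take $\phi=1$. Then $G(b,0)=\sigma\{e:\gamma^Te>0\}=1/2$, so $F(0)=\nu(K)/2$. To prove \eqref{eq:holder}, we can assume $\|\nu\|=1$ and $\|u_\nu\|_1\le1$. The primitive $F^*$ of $F$ with $F^*(1)=0$ satisfies $|F^*|\le c$ on $U$ and $|F^*|\le c\|u_\nu\|_1$ on $\Lambda$. Fix a closed disc centered at 0 in the domain $U\setminus\Lambda$. On this disc, the harmonic measure of $\Lambda$ is at least some $\beta\in(0,1)$. The two-constants theorem (Ransford (1995), Section 4.3) gives $|F^*|\le c\|u_\nu\|_1^\beta$ there. Cauchy's estimate for $F(0)=(F^*)'(0)$ yields \eqref{eq:holder}.

If $u_\nu=0$ a.e. on $S$, then, for every $\phi$, $F$ vanishes on $\Lambda$, hence on $U$. By \eqref{eq:F} and the density of polynomials, $u_\nu=0$ a.e. outside $\Sigma$. The region inside $\Sigma$ is contained in $S$.\hfill$\square$\vspace{0.3cm}

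The next two lemmas produce counterexamples. They do not use (A4).
\begin{lemma}\label{lem:two}
Let $\nu\ne0$ be carried by $K$, with $u_\nu=0$ a.e. on $S$. There are two elements of $\cM(K)$, with the same law of $(Y,D,Z)$ and the same law of $B$, for which the values of $\E[\Delta\indic\{B\in A\}]$ differ by $\nu(A)/\|\nu\|$ for every Borel set $A$.
\end{lemma}
\noindent{\bf Proof.} Let $Z$ be independent of the unobservables, $B\sim|\nu|/\|\nu\|$ and $Y_0=0$. Given $B$, let $Y_1$ be Bernoulli with parameter $\frac12\pm\frac12\frac{d\nu}{d|\nu|}(B)$. The two values of $\PP(Y=1,D=1|Z=z)$ differ by $u_\nu(z)/\|\nu\|=0$.\hfill$\square$

\begin{lemma}\label{lem:ridge}
Let $\omega_j\ne0$ be finitely many vectors and $P_j$ polynomials such that $\sum_jP_j(\omega_j^Tz)$ equals a constant $\xi$ for all $z$. Let $a_j^-<a_j^+$ and $b_0\in\Sp^L$. Define $\nu$ as the sum over $j$ of the images of the measures $P_j'(p)dp$ on $(a_j^-,a_j^+)$ under $p\mapsto(-p,\omega_j)$, plus the mass $\sum_jP_j(a_j^-)-\xi$ at each of $b_0$ and $-b_0$. If $p_j(z)$ is the point of $[a_j^-,a_j^+]$ nearest to $\omega_j^Tz$, then, for a.e. $z$,
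$$u_\nu(z)=\sum_j\left[P_j(p_j(z))-P_j(\omega_j^Tz)\right],\qquad\nu(\Sp^L)=\sum_j\left[P_j(a_j^-)+P_j(a_j^+)\right]-2\xi.$$
\end{lemma}
\noindent{\bf Proof.} The $j$-th measure contributes $P_j(p_j(z))-P_j(a_j^-)$ to $u_\nu(z)$ and $P_j(a_j^+)-P_j(a_j^-)$ to the total mass. Unit masses at $b_0$ and $-b_0$ together contribute 1 and 2.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Clearly (iii) implies (ii). If $b\in K\setminus\cR$ and $B=b$ a.s., one potential outcome is never observed. So (ii) implies (i).

Assume (i). Let $\PP,\PP'\in\cM(K)$ generate the same data. Fix a Borel set $A$ and let
\begin{equation}\label{eq:nud}
\nu_d:=\PP(Y_d\in A,B\in\cdot)-\PP'(Y_d\in A,B\in\cdot).
\end{equation}
Let $\nu$ be either $\nu_1$ or the image of $\nu_0$ under $b\mapsto-b$. It is carried by a closed subset of $\cR$, and $u_\nu=0$ a.e. on $S$ by \eqref{eq:obs}. Lemma \ref{lem:key} gives $\nu(\Sp^L)=0$, which is (iii). It also gives $u_\nu=0$ a.e. on $\R^L$, which is the statement on $\PP(Y_d\in A,D_B(z)=d)$.

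These two facts imply that $\int\mathrm{sign}(b^Tx)d\nu(b)=0$ for $x=(1,z)$ and a.e. $z$. By homogeneity and oddness, this holds for a.e. $x\in\Sp^L$. The kernel $\mathrm{sign}(b^Tx)$ multiplies the spherical harmonics of each odd degree by a nonzero constant (Rubin (1999), Gautier and Kitamura (2013)). Hence $\nu$ annihilates all odd harmonics, so it is invariant under $b\mapsto-b$ and is carried by $K\cap(-K)$. If this set is empty or is a single pair, then $\nu(\Sp^L)=0$ forces $\nu=0$. If it contains two pairs, take constant outcomes and $B$ uniform on one pair or on the other. The data are the same in both cases.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:ell}.}
(i) In polar coordinates, $\int_{\R^2}f'(v+\|y\|^2)dy=-\pi f(v)$ for smooth compactly supported $f$. Applying this $k$ times shows that the integral of $\kappa_r$ over a hyperplane at distance $|p|$ from the origin is $g(p^2)$. Thus $\int\kappa_r=2$ and, for $\gamma\neq0$,
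$$w_r(b):=\int\kappa_r(z)D_b(z)dz=\int_{-\theta/\|\gamma\|}^\infty g(p^2)dp.$$
So $0\le w_r\le2$, $w_r=2$ on $\mathcal A$, $w_r=0$ on $\mathcal N$, and $w_r(b)=1$ if $|\theta|\le r\|\gamma\|$. By \eqref{eq:obs},
\begin{align*}
\tau_r&=\E\left[(Y_1-\tfrac12)w_r(B)-(Y_0-\tfrac12)(2-w_r(B))\right]\\
&=\ATE+\E\left[(Y_0+Y_1-1)(w_r(B)-1)\right].
\end{align*}
Since $\cR=\{|\theta|<\|\gamma\|\}$, dominated convergence completes the proof.

(ii) Sufficiency follows from (i). For necessity, let $h^-(\omega)$ and $h^+(\omega)$ be the infimum and supremum of $\omega^Tz$ over $S$, and let $\mu_k:=(h^-)^k+(h^+)^k$. Suppose that $\mu_1$ is a linear form and $\mu_2$ a quadratic form. Then $Q:=(h^+-h^-)^2=2\mu_2-\mu_1^2$ is a positive definite quadratic form, and $h^+=(\mu_1+\sqrt Q)/2$ is the support function of an ellipsoid.

So, if $S$ is not an ellipsoid, there is $k\in\{1,2\}$ such that $\mu_k$ is not a homogeneous polynomial of degree $k$. These polynomials form a finite dimensional space. Hence there are finitely many $\omega_j\ne0$ and $\lambda_j\in\R$ with $\sum_j\lambda_j(\omega_j^Tz)^k=0$ for all $z$ and $\sum_j\lambda_j\mu_k(\omega_j)\ne0$. Apply Lemma \ref{lem:ridge} with $P_j(p)=\lambda_jp^k$, $a_j^\pm=h^\pm(\omega_j)$ and $b_0\in\cR$. The measure $\nu$ is carried by $\cR$, $u_\nu=0$ a.e. on $S$, and $\nu(\cR)\ne0$. We conclude by Lemma \ref{lem:two}.\vspace{0.3cm}

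\noindent{\bf Proof of Corollary \ref{cor:robust}.}
The bound follows from Theorem \ref{thm:ell} (i). For optimality, fix $b_0\in\cR$. Consider a group split equally between $b_0$ and $-b_0$, with outcomes $(Y_0,Y_1)=(y_0,y_1)$. It generates the same data as a group split equally between always-takers with $Y_0=Y_1=y_1$ and never-takers with $Y_0=Y_1=y_0$. Take two such groups of responders, each of mass $\delta$, with outcomes $(0,1)$ and $(1,0)$. Let everyone else be a responder with $\Delta=0$. Replacing the first group by its counterpart gives $\ATE=-\delta$. Replacing the second instead gives $\ATE=\delta$, with the same data.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:one}.}
On $\{\gamma_1>0\}$, use the coordinates $x=\gamma_{2-L}/\gamma_1$ and $y=-\theta/\gamma_1$, so that
\begin{equation}\label{eq:chart}
D_b(z)=\indic\{y<\ell_z(x)\},\qquad\ell_z(x):=z_1+x^Tz_{2-L}.
\end{equation}
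The set $K$ becomes a compact subset of $\R^L$. Let $\nu$ be $\nu_0$ or $\nu_1$ from \eqref{eq:nud}. By \eqref{eq:obs}, $u_\nu$ is a.e. constant on $S$. Differentiating in $z_1$ shows that the Radon transform of $\nu$ vanishes, as a distribution, on the open set of hyperplanes $\{y=\ell_z(x)\}$, $z\in S$.

We use two facts about a compactly supported distribution. First, if its Radon transform vanishes near a hyperplane, its analytic wave front set contains no conormal to that hyperplane (Boman and Quinto (1987)). Second, if a smooth function attains its maximum over the support at a point where its differential is nonzero, that differential belongs to the analytic wave front set (H\"ormander (1990), Theorem 8.5.6).

Because $K$ is compact and has no always-taker, there are $z^1,\dots,z^J\in S$ with $y>\min_j\ell_{z^j}(x)$ on $K$. For $m>0$, let
$$\varphi_0(x):=-\frac1m\log\sum_{j=1}^J\exp(-m\ell_{z^j}(x))\le\min_j\ell_{z^j}(x).$$
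The tangent hyperplane to its graph at $x$ is the graph of $\ell_z$, where
$$z=\sum_j\pi_jz^j+\frac1m\Big(\sum_j\pi_j\log\pi_j\Big)(1,0,\dots,0)$$
and $\pi_j$ are the probabilities proportional to $\exp(-m\ell_{z^j}(x))$. This point is within $(\log J)/m$ of the convex hull of the $z^j$. We fix $m$ so large that it lies in $S$ for all $x$.

Suppose that the support of $\nu$ contains a responder, which is treated at $z^*\in S$. Let $\varphi_t:=(1-t)\varphi_0+t\ell_{z^*}$. By convexity of $S$, every tangent hyperplane to the graph of $\varphi_t$, $0\le t\le1$, is the graph of some $\ell_z$ with $z\in S$. The maximum of $\varphi_t(x)-y$ over the support of $\nu$ is continuous in $t$, negative at $t=0$ and positive at $t=1$. So it vanishes for some $t$. At a maximizer for this $t$, the two facts contradict each other. Hence $\nu$ vanishes on $\cR$, which proves the theorem.

For the example announced after the theorem, let $S$ be the unit disc. In the coordinates \eqref{eq:chart}, let $\nu$ have linear densities $1,-2,1$ on the segments $\{j\}\times[-2,2]$, $j=-1,0,1$. Then $u_\nu=0$ on $S$ and $\nu(\cR)=4\sqrt2-4$. By Lemma \ref{lem:two}, $\E[\Delta|B\in\cR]$ is not identified.\vspace{0.3cm}

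\noindent{\bf Proof of Theorem \ref{thm:rate}.}
Write $K=K_C$. For $\kappa\in L^2(S)$, the function $w_\kappa(b):=\int_S\kappa(z)D_b(z)dz$ is continuous. We claim that
\begin{equation}\label{eq:dual}
\varpi(\epsilon)=\inf_{\kappa\in L^2(S)}\left\{\sup_K|w_\kappa-1|+\epsilon\|\kappa\|_2\right\}.
\end{equation}
The right-hand side is the distance from $(1,0)$ to the subspace $\{(w_\kappa,\epsilon\kappa)\}$ of $\mathcal C(K)\times L^2(S)$, with the sum of the norms. By the Hahn-Banach theorem, it is the supremum of $\nu(K)$ over the pairs $(\nu,f)$ with $\|\nu\|\le1$ and $\|f\|_2\le1$ which annihilate this subspace. Annihilation means $u_\nu+\epsilon f=0$, which proves \eqref{eq:dual}.

\emph{Upper bound.} By \eqref{eq:obs} and $|Y_d-1/2|\le1/2$, given $Z_1,\dots,Z_n$, the bias of $\widehat\tau$ is at most $I(\widehat W)$ in absolute value and its variance is at most $\|\widehat W\|^2/4$. So its mean squared error is at most $\E[I(W)^2+\|W\|^2/4]$ for any $W$ which depends on the instruments only. Take $W_i=\kappa(Z_i)/(nq(Z_i))$. Then $\E[\|W\|^2]\le\|\kappa\|_2^2/(n\underline q)$, and the two sums in $I(W)$ have means $w_\kappa(b)$ and $w_\kappa(-b)$.

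Half-spaces form a Vapnik-Chervonenkis class. The maximal inequality for such classes (van der Vaart and Wellner (1996), Theorem 2.14.1), with envelope $|\kappa|/q$, bounds the second moment of the largest deviation of these sums from their means by $c\|\kappa\|_2^2/(n\underline q)$. Since $K=-K$, the root mean squared error is at most $c(\sup_K|w_\kappa-1|+n^{-1/2}\|\kappa\|_2)$. By \eqref{eq:dual}, it is at most $c\,\varpi(n^{-1/2})$.

\emph{Lower bound.} Fix $q$, and let $\nu\ne0$ be admissible in the definition of $\varpi(n^{-1/2})$. Let $\mu$ be the average of $|\nu|/\|\nu\|$ and its image under $b\mapsto-b$. Then $u_\mu=1/2$ a.e., and $h:=d\nu/d\mu$ satisfies $|h|\le2$. Take $B\sim\mu$ and $Y_0=0$. Given $B$, let $Y_1$ be Bernoulli with parameter either $1/2$ or $1/2+h(B)/4$. The two values of $\ATE$ differ by $\nu(K)/4$.

Given $Z=z$, the values $(1,1),(0,1),(0,0)$ of $(Y,D)$ have probabilities $(\frac14,\frac14,\frac12)$ in the first case and $(\frac{1+u_\nu(z)}4,\frac{1-u_\nu(z)}4,\frac12)$ in the second. The $\chi^2$ divergence for one observation is $\frac12\int u_\nu^2q\le\overline q/(2n)$. So the Kullback-Leibler divergence between the samples is at most $\overline q/2$. Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) gives $R_n(C)\ge c\,\nu(K)$, hence $R_n(C)\ge c\,\varpi(n^{-1/2})$.

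Finally, $S$ is bounded, so \eqref{eq:holder} gives $\varpi(\epsilon)\le c\epsilon^\beta$. We can take $\alpha=\beta/2$.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:shape}.}
(i) Multiples of a point mass show that $\varpi(\epsilon)\ge c\epsilon$ for $\epsilon\le1$. After an affine change, $E$ is the closed ball of radius $r<1$ and $S$ contains the unit ball. Then $w_{\kappa_r}=1$ on $K_C$, and \eqref{eq:dual} gives $\varpi(\epsilon)\le\epsilon\|\kappa_r\|_2$.

(ii) By Theorem \ref{thm:rate} and \eqref{eq:dual}, there is a bounded sequence $(\kappa^n)$ in $L^2(S)$ with $w_{\kappa^n}\to1$ on $K_C$. A weak limit point $\kappa$ satisfies $w_\kappa=1$ on $K_C$. Integrating $\kappa$ along the kernel of $\Pi$ gives an integrable function $f$ on the plane, supported in $\Pi\overline S$. It has integral 1 on each side of every line which meets $\Pi C$. So $f\ne0$, and its integral vanishes on a.e. line which meets the interior of $\Pi C$.

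Theorem 1 (b) of H\"agg (2026) states the following. If a nonzero compactly supported $f\in L^1(\R^2)$ has zero integral on a.e. line meeting an open convex set, then some ellipse contains the closure of that set and is contained in the convex hull of the support of $f$. This proves (ii).

(iii) Sufficiency follows from (i). Conversely, let $C$ increase to $S$ in (ii). Every $\Pi\overline S$ is then a limit of ellipses, hence an ellipse. So the functions $\mu_1$ and $\mu_2$ in the proof of Theorem \ref{thm:ell} are respectively linear and quadratic on every two-dimensional subspace. Thus $\mu_1$ is linear, and $\mu_2$ satisfies the parallelogram identity and is a quadratic form. As shown there, $S$ is an ellipsoid.

(iv) Put $\epsilon=1-r^2$. For $|s|\le1$, the variable $p=z_1+sz_2$ ranges over $|p|<1+|s|$ on $S$ and over $|p|\le r(1+|s|)$ on $C=[-r,r]^L$. Let $A_\pm(s,p):=p^2-(1\pm s)^2$ and, for an integer $m\ge1$,
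$$T_+:=4^{-2m}\sum_{k=0}^m\binom{2m}kA_-^k(-A_+)^{2m-k},\qquad T_-:=4^{-2m}\sum_{k=m+1}^{2m}\binom{2m}kA_-^k(-A_+)^{2m-k}.$$
At $s=1$ we have $A_--A_+=4$, so $T_+(1,p)+T_-(1,p)=1$. For $|p|\le1+|s|$ we have $|A_\pm|\le4$, so $|T_\pm|\le4^m$. If moreover $\pm s\ge0$ and $|p|\ge r(1+|s|)$, then $|A_\pm|\le4\epsilon$, so $|T_\pm|\le(4\epsilon)^m$.

For fixed $z$, $T_-(s,z_1+sz_2)$ is a polynomial in $s$ of degree at most $N=4m$. Lagrange interpolation from the nodes $s_j=-j/N$, $0\le j\le N$, to the point $s=1$ gives
$$T_+(1,z_1+z_2)+\sum_{j=0}^N\lambda_jT_-(s_j,z_1+s_jz_2)=1,\qquad\sum_{j=0}^N|\lambda_j|\le\sum_{j=0}^N\frac{(2N)^N}{j!(N-j)!}\le(4e)^N.$$
Apply Lemma \ref{lem:ridge} to this identity, with the ranges of $p$ on $C$ as intervals and with $b_0\in K_C$. The variation of a polynomial of degree at most $N$ on an interval is at most $2N$ times its maximum modulus there. We obtain $\nu$ carried by $K_C$ and absolute constants $c_0,c_1>1$ such that
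$$|u_\nu|\le2(c_0\epsilon)^m\text{ a.e. on }S,\qquad|\nu(K_C)+2|\le2(c_0\epsilon)^m,\qquad\|\nu\|\le c_1^m.$$
If $c_0\epsilon\le1/2$, the measure $-\nu/c_1^m$ shows that $\varpi(2^{1+L/2}(c_0\epsilon)^m)\ge c_1^{-m}$. Take the smallest $m$ for which the argument is at most $n^{-1/2}$. This gives $\varpi(n^{-1/2})\ge cn^{-\alpha(r)}$ with $\alpha(r)=\log c_1/(2\log(1/(c_0\epsilon)))$, which tends to 0 as $r\uparrow1$.\vspace{0.3cm}

\noindent{\bf Proof of Theorem A.}
We use the coordinates \eqref{eq:chart}, so that types are points $(x,y)$ of the plane and values of the instruments are lines. Let $(y_j,r_j)=(0,2)$ for $j=\pm1$ and $(y_0,r_0)=(1/2,1)$. For small $\epsilon>0$, consider the disjoint ellipses
$$E_j:=\{Q_j<0\},\qquad Q_j(x,y):=\frac{(x-j)^2}{\epsilon^2}+\frac{(y-y_j)^2}{r_j^2}-1,\qquad j=-1,0,1.$$
The line $y=\ell_z(x)$ meets all three if and only if
$$|z_1+jz_2-y_j|<\sqrt{r_j^2+\epsilon^2z_2^2},\qquad j=-1,0,1.$$
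This bounded open set contains the hexagon $\{|z_1|+|z_2|<2,\ -1/2<z_1<3/2\}$. Let $S$ be the connected component which contains the hexagon.

Near the midpoint of each of the six sides, only one constraint can bind. So $\partial S$ contains an arc of upper tangents and an arc of lower tangents to each $E_j$. A point of $\overline{E_j}$ lies on at most one tangent. It is therefore strictly below some line of $\overline S$ and strictly above another, and by continuity these lines can be taken in $S$. Hence $\overline{E_j}\subset\cR$.

Let $\mu$ have density $f=(-1)^j|Q_{-1}Q_0Q_1|^{-1/2}$ on $E_j$, and 0 elsewhere. For $z\in S$, the polynomial $P(x):=\prod_jQ_j(x,\ell_z(x))$ has degree 6, has six simple real roots, and is negative on three intervals. A branch of $\sqrt P$ is holomorphic off these intervals. On their upper sides it equals $i|P|^{1/2}$ times alternating signs. For $k=0,1$, $x^k/\sqrt{P(x)}=O(|x|^{-2})$ at infinity, so Cauchy's theorem gives
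$$\int x^kf(x,\ell_z(x))dx=0.$$
These integrals are the distributional derivatives of $u_\mu$ in $z_1$ and $z_2$. So the continuous function $u_\mu$ equals $u_\mu(0)$ on $S$.

Substitute $x=j+\epsilon s$ on $E_j$ and use $\int_{-a}^a(a^2-s^2)^{-1/2}ds=\pi$. As $\epsilon\to0$, the $y$-marginal of $2\mu/(\pi\epsilon^3)$ on $E_j$ converges in total variation to $\lambda_jdy$ on $(y_j-r_j,y_j+r_j)$, where $(\lambda_{-1},\lambda_0,\lambda_1)=(-1,2,-1)$. Thus
$$\frac{2}{\pi\epsilon^3}\left(\mu(\R^2)-2u_\mu(0)\right)=\frac{2}{\pi\epsilon^3}\left(\mu\{y>0\}-\mu\{y<0\}\right)\to2\sum_j\lambda_jy_j=2.$$
Fix a small $\epsilon$ for which the left-hand side is nonzero.

Because $\cR$ is open, there is $r<1$ such that the dilation $E'$ of $\overline{E_0}$ about its center, by the factor $1/r$, lies in $\cR$. Let $\mu'$ be the image of $\kappa_r(z)dz$ under an affine map of the closed unit disc onto $E'$. It has mass 1 on each side of every line which meets $E_0$. So $u_{\mu'}=1$ on $S$ and $\mu'(\R^2)=2$. The measure $\nu:=\mu-u_\mu(0)\mu'$ is carried by $K:=\overline{E_{-1}}\cup E'\cup\overline{E_1}$. It satisfies $u_\nu=0$ on $S$ and $\nu(K)\ne0$. We conclude by Lemma \ref{lem:two}.

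\end{document}
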